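# A Short Proof of the Accuracy of Two-publisher Reach Estimation Via Vector of Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Two publishers can estimate the overlap of their audiences by releasing noisy hashed histograms, called Vectors of Counts (VoC), and taking a centered dot product. The main theorem of Peng et al. (2020) gives the mean and variance of this estimator when users are hashed independently and uniformly and the noise is independent of the hash.

This paper gives a short proof in the same model. It uses one second-moment formula and one telescoping identity, with no case analysis and no separate variance calculation for the noise. The result is exact for every vector length $m$. It shows that the two formulas originally stated as equalities are approximations, with relative errors at most $1/m$ and $(1+\epsilon^2/2)/m$, where $\epsilon$ is the privacy parameter.

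## 1 Introduction

An advertiser who runs a campaign on two publishers wants to know how many different people saw it. This requires the size of the overlap between the two audiences, which the publishers cannot reveal by exchanging user lists. Peng et al. (2020) proposed that each publisher hash its users into $m$ buckets and release the bucket counts with Laplace noise. Their Theorem 1 gives the mean and variance of the centered dot product of two such vectors. Their choice of vector length and their clipping rule both depend on it.

The original proof expands the second moment over four users and two buckets, sorts the terms into cases, and then treats the noise in a second stage. This paper proceeds differently. We remove the shared users, which leaves two independent vectors, and put those users back one at a time. Each step changes the estimate by a constant plus a dot product of two *independent* vectors. One formula therefore gives every variance that is needed, and these variances form an arithmetic progression.

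One correction is necessary. The original theorem is stated with equalities, but its proof discards lower-order terms, and the equalities are not literally true. For example, the estimator is identically zero when $m=1$. We prove the exact formulas for all sets and all $m$, and deduce the original ones with explicit error bounds.

Several parts of this picture are known. Sketching second moments with four-wise independent hashing goes back to Alon et al. (1999). Without noise, and up to a factor $m/(m-1)$, the VoC estimator is the Fast-Count estimator (Thorup and Zhang 2004, Rusu and Dobra 2008). Its noise-free variance also follows from the Count-Min calculation of Li et al. (2011). The shortest calculations of this kind that we know expand over pairs of items; see Larsen et al. (2021, Lemma 3) and Wu et al. (2026, Theorem 2.2). The latter also use the centering matrix and the fact that an item's product with itself is constant. Noise is commonly handled by separating sketch terms, cross terms and pure noise terms (Kenthapadi et al. 2012, Pagh and Sejer 2026).

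Revealing one observation at a time is the classical martingale method for degenerate U-statistics (Hall 1984), which Rempała and Wesołowski (2016) apply to Pearson's chi-square statistic. Our contribution is to run it over the shared users only, with the noise and all other users absorbed into the starting point.

Section 2 sets up the model. Section 3 explains the idea and states the results, Section 4 compares the argument with earlier ones, and Section 5 concludes. The appendix contains complete proofs, which use no result from the papers cited above.

## 2 Problem description: mean and variance of the VoC intersection estimator

Publishers 1 and 2 reach fixed finite sets of users $S_1$ and $S_2$. Write

$$n_1=|S_1|,\qquad n_2=|S_2|,\qquad n=|S_1\cap S_2|.$$

The publishers share a length $m\ge1$, a privacy parameter $\epsilon>0$, and a hash function $h$ from users to $\{0,\dots,m-1\}$. Let $\mathbf e_0,\dots,\mathbf e_{m-1}$ be the standard basis of $\mathbb R^m$, and let $\mathbf 1$ be the all-ones vector.

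**Definition 1** (Vector of Counts)**.** *Publisher $j$ releases*

$$\mathbf{VoC}_j=\sum_{u\in S_j}\mathbf e_{h(u)}+\boldsymbol\gamma_j .$$

*Each $h(u)$ is uniform on the $m$ buckets. Each entry of $\boldsymbol\gamma_j$ is Laplace with mean $0$ and scale $1/\epsilon$, hence variance $2/\epsilon^2$. The hash values of distinct users and the $2m$ noise entries are mutually independent.*

This is the model of Peng et al. (2020). Their theorem mentions only the uniformity of the hash, but their proof also assumes independence across users (see Remark 1).

Subtracting the average entry from a vector is the same as multiplying it by

$$P=I-\mathbf 1\mathbf 1^{\top}/m .$$

This matrix satisfies $P^\top=P=P^2$, $P\mathbf 1=0$ and $\operatorname{tr}P=m-1$.

**Definition 2** (Intersection estimator)**.** *The estimator of $n$ is the centered dot product*

$$\hat n=(P\,\mathbf{VoC}_1)\cdot(P\,\mathbf{VoC}_2).$$

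The problem is to find the mean and variance of $\hat n$ over the hash and the noise.

## 3 Accuracy for two publishers

### 3.1 Basic ideas

After centering, the contribution of one user has covariance $P/m$, and a noise vector has covariance $(2/\epsilon^2)P$. These matrices are proportional. As far as covariance is concerned, a publisher's noise acts like

$$\nu=2m/\epsilon^2$$

extra users reached by that publisher alone.

Now suppose the two centered vectors are $X$ and $Y$, and a new shared user adds the same centered vector $Z$ to both. Whichever bucket that user occupies, $Z\cdot Z=1-1/m$. Hence

$$(X+Z)\cdot(Y+Z)=X\cdot Y+\Big(1-\frac1m\Big)+Z\cdot(X+Y).$$

The constant is the signal. The last term is an error of mean zero, uncorrelated with all earlier errors. Its two factors are independent even though $X$ and $Y$ need not be.

### 3.2 Exact mean and variance

Adding up the errors gives the main result.

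**Theorem 1** (Exact accuracy of the intersection estimator)**.** *In the model of Definition 1, for all finite sets $S_1,S_2$, every integer $m\ge1$ and every $\epsilon>0$,*

$$\mathrm E(\hat n)=\Big(1-\frac1m\Big)n,\qquad \mathrm{Var}(\hat n)=\frac{m-1}{m^2}\Big[(n_1+\nu)(n_2+\nu)+n(n-2)\Big], \tag{1}$$

*where $\nu=2m/\epsilon^2$. In particular, $\frac{m}{m-1}\hat n$ is exactly unbiased when $m\ge2$.*

Theorem 1 of Peng et al. (2020) states that the mean is $n$ and that the variance is

$$V_0=\frac{n_1n_2+n^2}{m}+\frac{2(n_1+n_2)}{\epsilon^2}+\frac{4m}{\epsilon^4}.$$

The next result recovers both values, with relative error bounds that do not depend on the sets.

**Proposition 1.** *Under the conditions of Theorem 1,*

$$n-\mathrm E(\hat n)=\frac nm,\qquad \frac1m\le\frac{V_0-\mathrm{Var}(\hat n)}{V_0}\le\frac{1+\epsilon^2/2}{m}.$$

Thus $V_0$ always overstates the variance. With the values $m=4096$ and $\epsilon=\ln3$ used by Peng et al., both relative errors are below $0.04\%$.

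The same argument covers the union reach, giving the exact form of their Proposition 4.

**Proposition 2.** *Under the conditions of Theorem 1, the estimator $\hat r=\mathbf 1\cdot\mathbf{VoC}_1+\mathbf 1\cdot\mathbf{VoC}_2-\hat n$ satisfies*

$$\mathrm E(\hat r)=|S_1\cup S_2|+\frac nm,\qquad \mathrm{Var}(\hat r)=\mathrm{Var}(\hat n)+\frac{4m}{\epsilon^2}.$$

**Remark 1.** *These results still hold if the uniform hash values are only four-wise independent, provided the noise is independent of $h$. Indeed, each estimator and its square is a sum of terms involving at most four hash values, so its expectation is the same as under full independence. Uniformity alone is not enough. If all users share one uniformly chosen bucket, then $\mathrm E(\hat n)=(1-1/m)n_1n_2$ whatever the overlap.*

## 4 Comparison with earlier proofs

We know of no published proof of the VoC theorem other than the original. A shorter one can be assembled from the literature by adapting the pair expansion of Larsen et al. (2021) or Wu et al. (2026) and then adding the noise. We compare with both.

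| | Peng et al. (2020) | Pair expansion, then noise | This paper |
|---|---|---|---|
| Variance sum runs over | four users and two buckets | two pairs of users | one shared user |
| Coinciding indices | eight cases | pairs may be equal, reversed, overlapping or disjoint | none to consider |
| Noise | three further variances and six covariances | three further variances and six covariances | included in the starting vectors |
| Outcome | approximate | exact | exact |

Both earlier routes square a quadratic form and must then determine which products of four factors survive. In our proof, the only quantities squared are dot products of independent vectors, for which covariance matrices suffice. This is also why users and noise need no separate treatment.

## 5 Concluding remarks

The accuracy of the two-publisher estimator comes from two properties of its independent ingredients. Centered users and centered noise have proportional covariance matrices, and a centered user has constant length. The Laplace law enters only through its mean and variance. Formula (1) therefore holds for any independent noise entries with mean zero and common finite variance $\sigma^2$, on setting $\nu=m\sigma^2$. This includes Gaussian and discrete Laplace noise.

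## References

Alon, N., Y. Matias, and M. Szegedy (1999). The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences 58*(1), 137–147.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis 14*(1), 1–16.

Kenthapadi, K., A. Korolova, I. Mironov, and N. Mishra (2012). Privacy via the Johnson-Lindenstrauss transform. arXiv:1204.2606.

Larsen, K. G., R. Pagh, and J. Tětek (2021). CountSketches, feature hashing and the median of three. arXiv:2102.02193.

Li, P., A. Shrivastava, J. Moore, and A. C. König (2011). Hashing algorithms for large-scale learning. arXiv:1106.0967.

Pagh, R. and S. Sejer (2026). A fast Gaussian mechanism under continual observation, with applications. arXiv:2606.11760.

Peng, J., S. Schneider, J. G. Knightbrook, L. Book, S. Ma, X. Huang, M. Daub, Y. Yang, J. Frye, C. Wright, E. Skvortsov, P. Lee, Y. Liu, and J. Koehler (2020). Privacy-centric cross-publisher reach and frequency estimation via Vector of Counts. Technical report, Google Inc. https://research.google/pubs/pub50153.

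Rempała, G. A. and J. Wesołowski (2016). Double asymptotics for the chi-square statistic. arXiv:1609.03060.

Rusu, F. and A. Dobra (2008). Sketches for size of join estimation. *ACM Transactions on Database Systems 33*(3).

Thorup, M. and Y. Zhang (2004). Tabulation based 4-universal hashing with applications to second moment estimation. In *Proceedings of the 15th ACM-SIAM Symposium on Discrete Algorithms*.

Wu, M., J. Qi, Z. Ye, C. Luo, S. Lu, and Z. Wei (2026). IBLTs measure before they decode: Self-sizing set reconciliation for database consistency verification. arXiv:2608.26537.

## Appendix: Proofs

**Proof of Theorem 1.** Say that a random vector has *weight* $w$ if it has mean zero and covariance $(w/m)P$. Weights add over independent sums, and doubling a vector multiplies its weight by four. If $X$ and $Y$ are independent with weights $x$ and $y$, then $X\cdot Y$ has mean zero and

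$$\mathrm{Var}(X\cdot Y)=\operatorname{tr}\big[\mathrm E(XX^\top)\,\mathrm E(YY^\top)\big]=\frac{m-1}{m^2}\,xy. \tag{2}$$

A uniformly random basis vector $\mathbf e$ has $\mathrm E(\mathbf e)=\mathbf 1/m$ and $\mathrm E(\mathbf e\mathbf e^\top)=I/m$. So $P\mathbf e$ has weight $1$, and its squared length is always $\mathbf e^\top P\mathbf e=1-1/m$. The noise $\boldsymbol\gamma_j$ has mean zero and covariance $(\nu/m)I$, so $P\boldsymbol\gamma_j$ has weight $\nu$.

Let $Z_1,\dots,Z_n$ be the vectors $P\mathbf e_{h(u)}$ of the shared users, and write

$$P\,\mathbf{VoC}_1=A+Z_1+\dots+Z_n,\qquad P\,\mathbf{VoC}_2=B+Z_1+\dots+Z_n.$$

Here $A$ and $B$ collect each publisher's unshared users and noise. They have weights $a=n_1-n+\nu$ and $b=n_2-n+\nu$, and $A,B,Z_1,\dots,Z_n$ are independent. Adding the $Z_k$ one at a time gives

$$\hat n-\Big(1-\frac1m\Big)n=A\cdot B+\sum_{k=1}^n Z_k\cdot\big(A+B+2Z_1+\dots+2Z_{k-1}\big). \tag{3}$$

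Condition on $A,B,Z_1,\dots,Z_{k-1}$. Then the $k$th summand has mean zero, while $A\cdot B$ and the earlier summands are fixed. Since also $\mathrm E(A\cdot B)=0$, the terms on the right of (3) have mean zero and are uncorrelated. This gives the mean in (1). Applying (2) to each term,

$$\mathrm{Var}(\hat n)=\frac{m-1}{m^2}\Big[ab+\sum_{k=1}^n\big(a+b+4(k-1)\big)\Big]=\frac{m-1}{m^2}\Big[(a+n)(b+n)+n(n-2)\Big].$$

As $a+n=n_1+\nu$ and $b+n=n_2+\nu$, this is the variance in (1). □

**Proof of Proposition 1.** The claim about the mean is immediate from (1). Since $mV_0=(n_1+\nu)(n_2+\nu)+n^2$, the variance in (1) equals $(1-1/m)(V_0-2n/m)$. Therefore

$$V_0-\mathrm{Var}(\hat n)=\frac{V_0}{m}+\Big(1-\frac1m\Big)\frac{2n}{m}.$$

The last term lies between $0$ and $\epsilon^2V_0/(2m)$, because $V_0\ge2(n_1+n_2)/\epsilon^2\ge4n/\epsilon^2$. Dividing by $V_0>0$ gives the bounds. □

**Proof of Proposition 2.** We have $\hat r=n_1+n_2+g_1+g_2-\hat n$, where $g_j=\mathbf 1\cdot\boldsymbol\gamma_j$. The variables $g_1$ and $g_2$ are independent, with mean zero and variance $\nu$. The mean of $\hat r$ now follows from (1).

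Each term on the right of (3) has a mean-zero factor, $B$ or $Z_k$, that is independent of the pair formed by $g_1$ and the other factor. Hence $\mathrm{Cov}(g_1,\hat n)=0$. The same holds for $g_2$, with $A$ in place of $B$. Thus $\mathrm{Var}(\hat r)=\mathrm{Var}(\hat n)+2\nu$. □
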